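\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bA}{\bar{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Poly}{\mathcal{P}}

\title{The Optimal Trade-off between Rank and Error\\ in Efficient Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a matrix of rank $r$ can be fitted to a set of observed entries in polynomial time, when some bounded matrix of rank $k$ fits them almost perfectly. The guarantees of greedy methods such as GECO decay like $1/r$. We prove that it is NP-hard to obtain mean squared error below $(\frac12-o(1))\,k/(k+r)$, where $o(1)$ vanishes as $k$ grows, uniformly in $r$. The output may be any real matrix of rank $r$. Consequently, a variant of GECO that selects sign vectors is optimal up to a constant factor. Combined with the recent proof of the Unique Games Conjecture, our reduction gives the threshold $(1-o(1))\,k/(k+r)$, which is sharp. Combined with the recent proof of the 2-to-1 Games Conjecture, it gives the first bound even when an exact $\pm1$ completion of rank $k$ exists.
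\end{abstract}

\section{Introduction}

Given values $Y_{i,j}\in[-1,1]$ on a set of entries $E\subseteq[m]\times[n]$, low-rank matrix completion is the problem
\begin{equation}\label{eqn:mc}
\min_{A:\,\rank(A)\le r} R(A), \qquad R(A)=\frac1{|E|}\sum_{(i,j)\in E}(A_{i,j}-Y_{i,j})^2 .
\end{equation}
It is the main application of the GECO algorithm of Shalev-Shwartz, Gonen and Shamir \cite{SGS}, which repeatedly adds a rank-one component and re-optimizes over the spans of the components chosen so far. They show that rank $O(\|\bA\|_{\mathrm{tr}}^2/(\epsilon|E|))$ is enough for $R(A)\le R(\bA)+\epsilon$. In their experiments they also use \emph{balanced} directions, that is, multiples of sign vectors, along which $R$ is much smoother. Let $\B_k$ be the set of matrices of rank at most $k$ with entries in $[-1,1]$. If the balanced directions are chosen well, then rank $O(k/\epsilon)$ suffices to compete with $\B_k$, whatever $E$ is (see Section~\ref{sec:greedy}).

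In this paper we ask whether the factor $1/\epsilon$ can be reduced. When $\bA$ itself has rank $k\le r$, a good solution of rank $r$ exists, and the only difficulty is to find one. One might hope that a better algorithm needs only rank $k\log(1/\epsilon)$.

We show that, unless P${}={}$NP, rank $\Omega(k/\epsilon)$ is necessary. We also locate the whole trade-off. Suppose that a member of $\B_k$ has negligible error. A scaled random projection of a semidefinite relaxation has error about $(k+1)/(k+1+r)$. We prove that it is as hard as Unique Games to get below
\[
\frac{(\sqrt k-1)^2}{(\sqrt k-1)^2+r},
\]
for every $r$ and every $k\ge11$ such that a Hadamard matrix of order $k+1$ exists. For example, if $k$ is large and the algorithm must use the true rank, then the best possible error tends to $1/2$, half the error of the zero matrix.

The proof rests on the following observation. A pair of correlated Gaussian vectors becomes independent once we condition on a common component. Under a product measure, a kernel of rank $r$ with small variance has small trace norm, so its mean can barely react to a change in the correlation. A low-rank matrix therefore cannot both tell two nearby correlations apart and be concentrated under each of them. We build instances in which the entries labeled $+1$ and $-1$ behave like two such correlations, unless the solution reveals a good labeling of a hard game.

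\subsection{Related work}

The dependence of GECO on $\epsilon$ becomes logarithmic under restricted strong convexity \cite{KEDN,AS}. That assumption fails for (\ref{eqn:mc}) as soon as one entry is missing. Known $\Omega(1/\epsilon)$ lower bounds on the rank, such as that of Jaggi \cite{Jaggi}, use an optimum of high rank, and say nothing about comparators of rank at most $r$. The upper bounds that we match are essentially known, and come from the relation between rank and max-norm \cite{SS,LMSS}.

Exact completion was shown to be NP-hard by Peeters \cite{Peeters}. The closest works to ours are \cite{HMRW} and \cite{CH}. Hardt, Meka, Raghavendra and Weitz \cite{HMRW} assume the hardness of approximate graph coloring, and show that no constant rank allows a sufficiently accurate fit by a matrix with bounded entries. Chawin and Haviv \cite{CH} prove NP-hardness of rank $k$ versus rank of order $k/(\gamma^2\log(1/\gamma))$, for large $k$ and $2^{-O(k)}\le\gamma\le1/7$. There, \emph{every} observed entry must be matched to within $\gamma$, and the output must be positive semidefinite or have bounded entries. Neither result determines the attainable mean squared error. Our bounds concern the average error, place no restriction on the output other than its rank, and are tight in both $k$ and $r$.

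Our reduction follows the method of dictatorship tests and invariance principles \cite{KKMO,MOO,Rag}. Lemma~\ref{lem:transfer} is a standard argument in the style of \cite{DMR,Mossel}. Two further ingredients are needed. The first is the Gaussian inequality described above (Lemma~\ref{lem:key}). It resembles the communication lower bound for estimating a correlation in \cite{HLPS}, with rank in place of bits. The second is a way to handle unbounded factorizations, since the general theory \cite{Rag} concerns finite domains. For this we use a density theorem of the type proved in \cite{APPRS}, together with barycentric spanners \cite{AK}.

\section{The hard instances}\label{sec:instances}

In this section we describe the games from which we reduce, a gadget of constant size, and the reduction. Throughout, $d\in\{1,2\}$.

\subsection{Games}

A \emph{$d$-to-$1$ game} $\G$ consists of a simple bipartite graph, an integer $L$, and for each edge $e=(u,v)$ a map $\pi_e:[dL]\to[L]$ under which every element has exactly $d$ preimages. A labeling $\sigma$ gives left vertices labels in $[dL]$ and right vertices labels in $[L]$. It satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The largest fraction of edges that a labeling can satisfy is denoted $\val(\G)$.

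We use the following results. In each case, for every $\eta>0$ there is a constant $L$ for which it is NP-hard to distinguish the stated games from games with $\val(\G)\le\eta$.
\begin{itemize}
\item[(G1)] $d=2$ and $\val(\G)\ge1-\eta$ \cite{DKKMS,KMS}.
\item[(G2)] $d=2$ and $\val(\G)=1$ \cite{OAI2}.
\item[(G3)] $d=1$ and $\val(\G)\ge1-\eta$ \cite{OAI1}.
\end{itemize}
Statements (G2) and (G3) were conjectured by Khot \cite{Khot}, and their proofs are recent preprints. We keep track of which conclusions depend on them. Appendix~\ref{app:games} explains why weights, parallel edges and smaller preimages make no difference.

\subsection{The gadget}

Call $k$ \emph{admissible} if there is a Hadamard matrix of order $k+1$, and $k\ge11$ when $d=1$, or $k\ge35$ when $d=2$. The values $11$ and $35$ are admissible in the respective cases. By Paley's construction so are all larger primes congruent to $3$ modulo $4$. Hence every large integer exceeds an admissible one by a factor of $1+o(1)$. Define
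\[
k_1=(\sqrt k-1)^2,\qquad k_2=\tfrac12(\sqrt k-3)^2 ,
\]
and note that $k_d>4$ for admissible $k$.

Take a Hadamard matrix of order $k+1$ whose first column is all ones, and delete that column to obtain $H\in\{\pm1\}^{(k+1)\times k}$. Let $X=[k+1]$ and $Z=\{\pm1\}\times[k]\times[k]$. For $x\in X$ and $z=(t,j,c)\in Z$ put $h(x,z)=tH_{x,j}$. This is a sign matrix of rank $k$. For $b\in\{\pm1\}$ define $\Gamma_b\subseteq X^d\times Z$ by
\begin{align*}
d=1:\quad&\Gamma_b=\{(x,z): h(x,z)=b\},\\
d=2:\quad&\Gamma_b=\{((x,x'),z): h(x,z)=h(x',z)=b,\text{ and } c\le\tfrac{k-1}2\text{ if }x=x'\}.
\end{align*}
The only role of $c$ is to equalize degrees. Let $\mu_b$ be the uniform distribution on $\Gamma_b$. Matrix norms below are operator norms.

\begin{lemma}\label{lem:gadget}
The sets $\Gamma_+$ and $\Gamma_-$ are disjoint and have equal size. Both $\mu_+$ and $\mu_-$ have the uniform marginal on $X^d$, and they have the same marginal $\omega$ on $Z$. Fix orthonormal bases $(\phi_p)$ and $(\psi_q)$ of the mean-zero functions on $X^d$ and on $(Z,\omega)$, and let $C_b=(\E_{\mu_b}\phi_p\psi_q)_{p,q}$. Then for some $\rho\le1/2$,
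\begin{equation}\label{eqn:corr}
\|C_+\|,\|C_-\|\le\rho
\qquad\text{and}\qquad
\|C_+-C_-\|\le\frac{2(1-\rho)}{\sqrt{k_d}} .
\end{equation}
\end{lemma}

\begin{proof}
The functions $x\mapsto H_{x,j}$ are orthonormal and have mean zero, and two distinct rows of $H$ agree in exactly $(k-1)/2$ places. So each element of $X^d$ lies in $k^2$ pairs of $\Gamma_b$ if $d=1$, and in $k(k-1)/2$ pairs if $d=2$. The number of pairs that contain $z=(t,j,c)$ depends only on $c$. This proves the first two claims.

Let $w_b$ be the density of $\mu_b$ with respect to the product of its marginals. Then $C_b$ represents the operator with kernel $w_b-1$ between the two $L^2$ spaces. For $d=1$ we have $w_b-1=bh$, and the kernel $h$ has norm $1/\sqrt k$. Thus (\ref{eqn:corr}) holds with $\rho=1/\sqrt k$.

For $d=2$ write $h=h(x,z)$, $h'=h(x',z)$ and $\lambda=(k+1)/(k-1)$. Then
\[
w_b=a_c\,(1+bh)(1+bh'),
\]
where $a_c=1$ if $c\le(k-1)/2$, and $a_c=\lambda\mathbf 1[x\ne x']$ otherwise. It suffices to bound the norms for each fixed $c$, with $(t,j)$ uniform. The $3k$ functions $H_{x,j}$, $H_{x',j}$ and $H_{x,j}H_{x',j}$ are orthonormal. The kernel $h+h'$ is odd in $t$ and $hh'$ is even in $t$. Hence both $h+h'$ and $b(h+h')+hh'$ have norm $\sqrt{2/k}$. Moreover $|a_c|\le\lambda$ and $\E(a_c-1)^2\le(k+1)/(k-1)^2\le\lambda^2/k$. From
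\[
w_b-1=a_c\big(b(h+h')+hh'\big)+(a_c-1),\qquad w_+-w_-=2a_c(h+h'),
\]
we get $\|C_b\|\le\rho:=(1+\sqrt2)\lambda/\sqrt k$ and $\|C_+-C_-\|\le2\sqrt2\,\lambda/\sqrt k$. For $k\ge35$ we have $\sqrt k/\lambda\ge\sqrt k-1/2$. This gives $\rho\le1/2$ and $(1-\rho)\sqrt k/\lambda\ge\sqrt k-3$, and (\ref{eqn:corr}) follows.
\end{proof}

\subsection{The reduction}

Given $\G$, create a row $(u,x)$ for each left vertex $u$ and each $x\in X^{dL}$. Create a column $(v,z)$ for each right vertex $v$ and each $z\in Z^L$. An edge $e=(u,v)$ groups the coordinates of $x$ into blocks $x^e_i=(x_a)_{a\in\pi_e^{-1}(i)}\in X^d$, for $i\in[L]$. We reveal
\[
Y_{(u,x),(v,z)}=b\qquad\text{whenever }(x_i^e,z_i)\in\Gamma_b\text{ for all }i\in[L].
\]
No other entry is revealed. For fixed $k$ and $L$ this takes polynomial time.

A matrix of rank at most $r$ can be written as $A_{(u,x),(v,z)}=\inner{f_u(x),g_v(z)}$, where $f_u$ and $g_v$ take values in $\reals^r$. For $f:(X^d)^L\to\reals^r$ and $g:Z^L\to\reals^r$ let
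\[
\ell(f,g)=\frac12\sum_{b=\pm1}\E_{(x,z)\sim\mu_b^L}\big(\inner{f(x),g(z)}-b\big)^2 .
\]
Every edge contributes the same number of entries, half of each sign. Therefore $R(A)$ is the average of $\ell(f_u,g_v)$ over the edges $e=(u,v)$, where the argument of $f_u$ is grouped according to $e$.

\section{Analysis}

We now state our main results. The first theorem describes the reduction and uses no complexity assumption. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $d\in\{1,2\}$ and let $k$ be admissible. For every $r\ge1$ and $\delta>0$ there is $\eta>0$, independent of $L$, such that the instance built from any $d$-to-$1$ game $\G$ has the following properties.
\begin{enumerate}
\item Some matrix $\bA$ of rank at most $k$ with entries $\pm1$ has $R(\bA)\le4(1-\val(\G))$.
\item If $\val(\G)\le\eta$, then every real matrix $A$ of rank at most $r$ has
\[
R(A)\ge\frac{k_d}{k_d+r}-\delta .
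\]
\end{enumerate}
\end{theorem}

To state the consequences we need a definition.

\begin{definition}[gap completion]
In the problem $\mathrm{Gap}_{k,r}(\epsilon_0,\epsilon_1)$ the observed values are $\pm1$. The task is to distinguish instances in which some $\pm1$ matrix of rank at most $k$ has $R\le\epsilon_0$ from instances in which every real matrix of rank at most $r$ has $R\ge\epsilon_1$.
\end{definition}

Applying Theorem~\ref{thm:main} with $\eta\le\delta/4$ gives our second theorem.

\begin{theorem}\label{thm:hard}
Fix $r\ge1$, $\delta>0$, and $k$ admissible for the relevant $d$. The following problems are NP-hard:
\begin{itemize}
\item[(a)] $\mathrm{Gap}_{k,r}\big(\delta,\ \frac{k_2}{k_2+r}-\delta\big)$, by (G1);
\item[(b)] $\mathrm{Gap}_{k,r}\big(0,\ \frac{k_2}{k_2+r}-\delta\big)$, by (G2);
\item[(c)] $\mathrm{Gap}_{k,r}\big(\delta,\ \frac{k_1}{k_1+r}-\delta\big)$, by (G3).
\end{itemize}
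\end{theorem}

In the next two sections we compare these bounds with what algorithms achieve.

\section{Application I: Optimality of Greedy Selection}\label{sec:greedy}

By John's theorem, every $\bA\in\B_k$ can be written as
\begin{equation}\label{eqn:john}
\bA_{i,j}=\inner{p_i,q_j},\qquad \|p_i\|^2,\ \|q_j\|^2\le\sqrt k
\end{equation}
(see \cite{LMSS}). For a matrix $G$, let $\mathrm{SDP}(G)$ be the maximum of $\sum_{i,j}G_{i,j}\inner{p_i,q_j}$ over unit vectors. The algorithm of Alon and Naor \cite{AN} finds, in polynomial time and with high probability, sign vectors $u,v$ with $u^TGv\ge\mathrm{SDP}(G)/2$. By \emph{balanced GECO} we mean GECO with its directions chosen by applying this algorithm to $G=\nabla R(A)$. This replaces the alternating heuristic by which \cite{SGS} search for balanced directions. For completeness we prove the upper bounds, ignoring the arbitrarily small numerical error of convex programming.

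\begin{lemma}\label{lem:upper}
Let $\bA\in\B_k$. After $r$ iterations, balanced GECO has $R(A)\le R(\bA)+16k/r$ with high probability. In addition, each of the guarantees
\[
\E R(A)\le R(\bA)+\frac{k+1}r,\qquad
\E R(A)\le\frac{k+1}{k+1+r}+R(\bA)+\frac12\sqrt{R(\bA)}
\]
can be achieved in randomized polynomial time with $\rank(A)\le r$.
\end{lemma}

\begin{proof}
Let $A$ be iterate $i$ of balanced GECO, let $G=\nabla R(A)$, and suppose that $\epsilon_i=R(A)-R(\bA)>0$. The re-optimization step ensures $\inner{G,A}=0$. By convexity and (\ref{eqn:john}), $\epsilon_i\le-\inner{G,\bA}\le\sqrt k\,\mathrm{SDP}(G)$. For sign vectors, $R(A-tuv^T)=R(A)-t\,u^TGv+t^2$. Optimizing $t$ gives $\epsilon_{i+1}\le\epsilon_i-\epsilon_i^2/(16k)$. So $1/\epsilon_i$ grows by at least $1/(16k)$ per iteration while $\epsilon_i$ stays positive, which proves the first claim.

For the others, minimize $R$ over the matrices that have entries in $[-1,1]$ and a factorization as in (\ref{eqn:john}), in any dimension. This is a semidefinite program, and its solution $A^\star_{i,j}=\inner{p_i,q_j}$ has $R(A^\star)\le R(\bA)$. Let $W$ have $r$ rows and independent $N(0,1/r)$ entries. Then $\inner{Wp_i,Wq_j}$ has mean $A^\star_{i,j}$ and variance $(\|p_i\|^2\|q_j\|^2+\inner{p_i,q_j}^2)/r\le(k+1)/r$. For $\theta\in[0,1]$ put $A_{i,j}=\theta\inner{Wp_i,Wq_j}$. Since $\sqrt R$ is convex and $R(0)\le1$,
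\[
\E R(A)\le\Big(\theta\sqrt{R(\bA)}+1-\theta\Big)^2+\theta^2\,\frac{k+1}r .
\]
Take $\theta=1$ or $\theta=r/(k+1+r)$.
\end{proof}

As $R(\bA)\to0$, the last guarantee matches Theorem~\ref{thm:hard}(c) to within a factor of $(k+1)/k_1=1+O(1/\sqrt k)$, for all $r$ at once. In terms of rank we obtain the following.

\begin{corollary}\label{cor:rank}
Fix an admissible $k$ and $\epsilon\in(0,1)$. Let $r(k,\epsilon)$ be the least $r$ for which a randomized polynomial-time algorithm returns, on every instance, a matrix of rank at most $r$ with $\E R(A)\le\min_{\bA\in\B_k}R(\bA)+\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
\[
k_d\,\frac{1-\epsilon}{\epsilon}\ \le\ r(k,\epsilon)\ \le\ \frac{k+1}\epsilon+1 .
\]
This holds with $d=2$ by (G1), and with $d=1$ by (G3).
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. If $r<k_d(1-\epsilon)/\epsilon$, choose $\delta>0$ with $\epsilon+\delta<k_d/(k_d+r)-\delta$. By Markov's inequality, running the algorithm a constant number of times and evaluating $R$ decides the gap problem of Theorem~\ref{thm:hard}(a) or (c).
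\end{proof}

Thus, for $\epsilon\le1/2$, the rank $16k/\epsilon$ of balanced GECO is within an absolute constant of the best that any efficient method can guarantee. This conclusion needs only (G1). With (G3), the optimal rank is $(1+o(1))\,k/\epsilon$ as $k\to\infty$ and $\epsilon\to0$.

\section{Application II: Learning from Sampled Entries}

In \cite{SGS} the entries are also allowed to be drawn from an unknown distribution, and order $n^{3/2}$ samples suffice when $m\le n$ and $\|\bA\|_{\mathrm{tr}}=O(\sqrt{mn})$. One may wonder whether more data can make up for a smaller rank. It cannot. If the distribution is uniform on the set $E$ of our instance, then the generalization error is $R$, and we can simulate any polynomial number of samples. So the lower bound of Corollary~\ref{cor:rank} applies to every efficient distribution-free learner that outputs a matrix of rank $r$.

Theorem~\ref{thm:hard} also remains true with $|E|\ge\max(m,n)^{2-\alpha}$, for any fixed $\alpha>0$. To see this, replace each row and each column by $t$ copies, and each observed entry by a constant $t\times t$ block. Copying does not increase the rank. Conversely, keeping one random copy of each row and column turns a solution of the new instance into a solution of the old one, with the same expected error. It remains to take $t$ to be a large enough power of the original dimension.

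\section{Discussion}

The $1/r$ rate of greedy matrix completion is forced by computational hardness, even when a solution of constant rank exists. Three questions remain. For exactly completable matrices, our bounds differ by a factor tending to $2$. Our key lemma needs $k_d>4$, so ranks below $11$ are not covered. Finally, our instances reveal a vanishing fraction of the entries, and we do not settle the case $|E|=\Omega(mn)$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $d$ and $k$. All constants below may depend on them, but none depends on $L$.

We start with a Gaussian version of a single edge. Under $\Prob_b$, let $\xi$ and $\zeta$ be jointly Gaussian vectors, each standard, whose cross-covariance is the block diagonal matrix
\[
K_b=\mathrm{diag}(C_b,\dots,C_b,0).
\]
There are $L$ copies of $C_b$. The last block is $1\times1$, and gives each side one private coordinate. The matrices $K_b$ also satisfy (\ref{eqn:corr}). The following lemma is the heart of the proof.

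\begin{lemma}\label{lem:key}
For all bounded measurable $f,g$ with values in $\reals^r$,
\[
\frac12\sum_{b=\pm1}\E_b\big(\inner{f(\xi),g(\zeta)}-b\big)^2\ \ge\ \frac{k_d}{k_d+r} .
\]
\end{lemma}

\begin{proof}
Let $m_b$ and $v_b$ be the mean and variance of $\inner{f(\xi),g(\zeta)}$ under $\Prob_b$, and let $s=2/\sqrt{k_d}<1$. We claim that for each $b$,
\begin{equation}\label{eqn:var}
|m_+-m_-|\le s\sqrt{r\,v_b} .
\end{equation}
Take an SVD $K_b=U\Sigma V^T$ and write
\[
\xi=U\Sigma^{1/2}w+\xi',\qquad\zeta=V\Sigma^{1/2}w+\zeta' .
\]
Here $w$ is a standard Gaussian vector independent of $(\xi',\zeta')$, and $\xi',\zeta'$ are centered Gaussians with covariances $I-U\Sigma U^T$ and $I-V\Sigma V^T$. Both covariances are at least $(1-\rho)I$.

If $\xi'$ and $\zeta'$ are independent, then $(\xi,\zeta)$ has law $\Prob_b$. If instead they are jointly Gaussian with cross-covariance $K_{-b}-K_b$, then $(\xi,\zeta)$ has law $\Prob_{-b}$. The second coupling exists and is non-degenerate, because after whitening $\xi'$ and $\zeta'$ its cross-covariance has norm at most $\|K_+-K_-\|/(1-\rho)\le s$. Under this coupling, any function of $\xi'$ and any function of $\zeta'$ have correlation at most $s$ in absolute value. This is Gebelein's inequality, which follows by expanding in Hermite polynomials of the canonical coordinates.

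Condition on $w$. The conditional means $\bar f,\bar g$ are the same under both couplings. Put $f_0=f-\bar f$ and $g_0=g-\bar g$, so that
\[
\inner{f,g}=\inner{\bar f,\bar g}+\inner{f_0,\bar g}+\inner{\bar f,g_0}+\inner{f_0,g_0} .
\]
The last term is a kernel of rank at most $r$. Its SVD has the form $\sum_{i\le r}\sigma_i\alpha_i(\xi')\beta_i(\zeta')$, where $(\alpha_i)$ and $(\beta_i)$ are orthonormal families of mean-zero functions. Under the independent coupling the four terms are orthogonal, and hence $\Var_b(\inner{f,g}\mid w)\ge\sum_i\sigma_i^2$. Only the mean of the last term changes when we switch couplings. Therefore
\[
\big|\E_{-b}[\inner{f,g}\mid w]-\E_b[\inner{f,g}\mid w]\big|
\le s\sum_i\sigma_i\le s\sqrt{r\,\Var_b(\inner{f,g}\mid w)} .
\]
Averaging over $w$, and using Jensen's inequality and the law of total variance, we get (\ref{eqn:var}).

Let $\theta=(m_+-m_-)/2$. Then (\ref{eqn:var}) says $v_b\ge k_d\theta^2/r$, and so
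\[
\frac12\sum_b\big[(m_b-b)^2+v_b\big]\ \ge\ (1-\theta)^2+\frac{k_d\theta^2}r\ \ge\ \frac{k_d}{k_d+r}. \qedhere
\]
\end{proof}

Next we pass from the gadget to Gaussian space. A function $F:\Omega^L\to[0,1]$ on a finite product probability space has an orthogonal (Efron--Stein) decomposition $F=\sum_{I\subseteq[L]}F^I$. Let
\[
\Inf_i^{\le D}(F)=\sum_{I\ni i,\ |I|\le D}\|F^I\|_2^2,\qquad\text{so that}\qquad\sum_i\Inf_i^{\le D}(F)\le D .
\]
Coordinate $i$ is \emph{$D$-influential} for $F$ if $\Inf_i^{\le D}(F)\ge1/D$. There are at most $D^2$ such coordinates, and they remain influential when $D$ increases. We apply these terms to a set through its indicator function. A set and its complement have the same influences.

Given an orthonormal basis of the mean-zero functions on $\Omega$, every function on $\Omega^L$ is a multilinear polynomial in the basis functions of the $L$ coordinates. Its \emph{Gaussian version} is obtained by substituting independent standard Gaussians for them. We use the invariance principle \cite[Theorem 3.20]{MOO} in the following form. For every finite $\Omega$ and $\alpha\in(0,1)$ there is $D_0$ such that, if $F:\Omega^L\to[0,1]$ has no $D_0$-influential coordinate, then the Gaussian version $\tilde F$ of $\sum_I(1-\alpha)^{|I|}F^I$ satisfies $\|\min(\tilde F,0)\|_2\le\alpha$.

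\begin{lemma}\label{lem:transfer}
For every $N$ and $\delta\in(0,1)$ there is $D$ with the following property. Let $S_1,\dots,S_N$ partition $(X^d)^L$ and let $T_1,\dots,T_N$ partition $Z^L$. Assume that no coordinate is $D$-influential both for some $S_p$ and for some $T_q$. Then there are measurable partitions $(\tilde S_p)$ and $(\tilde T_q)$ of the two Gaussian spaces such that, for all $b,p,q$,
\[
\big|\mu_b^L(S_p\times T_q)-\Prob_b(\xi\in\tilde S_p,\ \zeta\in\tilde T_q)\big|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\delta/(2N+2)$, and let $D_0$ be given by the invariance principle for both $X^d$ and $Z$. Choose $D$ with $2^{-D}+2ND_0^2/\sqrt D\le\alpha$. Let $F_p,G_q$ be the indicators of $S_p,T_q$. Under $\mu_b^L$ the coordinates are independent and $\|C_b\|\le1/2$, so
\begin{equation}\label{eqn:es}
\E F_pG_q=\sum_I\E F_p^IG_q^I,\qquad|\E F_p^IG_q^I|\le2^{-|I|}\|F_p^I\|_2\|G_q^I\|_2 .
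\end{equation}

Let $J$ be the set of coordinates that are $D_0$-influential for at least one of the $2N$ functions. Then $|J|\le2ND_0^2$. Average every function over the coordinates in $J$. This deletes the terms of (\ref{eqn:es}) in which $I$ meets $J$. By Cauchy--Schwarz and our assumption, the sum changes by at most
\[
2^{-D}+\sum_{i\in J}\sqrt{\Inf_i^{\le D}(F_p)\,\Inf_i^{\le D}(G_q)}\ \le\ 2^{-D}+|J|/\sqrt D\ \le\ \alpha .
\]
The averaged functions take values in $[0,1]$ and have no $D_0$-influential coordinate. Multiply component $I$ of each of them by $(1-\alpha)^{|I|}$. The sum changes by at most another $\alpha$, since $2^{-j}(1-(1-\alpha)^{2j})\le\alpha$ for every integer $j\ge0$.

Let $\tilde F_p(\xi)$ and $\tilde G_q(\zeta)$ be the Gaussian versions of the resulting functions. The expectation of a product of two multilinear polynomials depends only on $C_b$, so this substitution does not change it. By linearity $\sum_p\tilde F_p=1$. Let $\nu=\sum_p\max(-\tilde F_p,0)$, so that $\|\nu\|_2\le N\alpha$. The functions $\hat F_p=\max(\tilde F_p,0)/(1+\nu)$ are non-negative, sum to one, and satisfy $|\hat F_p-\tilde F_p|\le\nu$. Define $\hat G_q$ in the same way. Since $\|\tilde F_p\|_2\le1$ and $\|\hat G_q\|_2\le1$, we have $|\E_b\hat F_p\hat G_q-\E_b\tilde F_p\tilde G_q|\le2N\alpha$.

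Finally, use the private coordinate of $\xi$ to draw an index $p$ with probability $\hat F_p$, and the private coordinate of $\zeta$ to draw $q$ with probability $\hat G_q$. This defines the partitions, and the total error is at most $(2N+2)\alpha=\delta$.
\end{proof}

Lemma~\ref{lem:transfer} handles functions with a bounded number of values, whereas the factors of $A$ may live on arbitrarily many scales. The next lemma will let us reduce to one scale. Its proof uses the sampling method of \cite{Clarkson,HW}. Let $\Poly$ be the family of subsets of $\reals^r$ defined by at most $2r+1$ linear inequalities, strict or not. It contains all simplices of dimension at most $r$, and its VC dimension is bounded in terms of $r$.

\begin{lemma}\label{lem:rect}
For every $r$ and $\alpha>0$ there is $\tau=\tau(r,\alpha)\in(0,1)$ with the following property. Let $f,g$ be independent, finitely supported random vectors in $\reals^r$, and let $M>0$. If $\Prob(\inner{f,g}>M)\ge\alpha$, then there are $P,Q\in\Poly$ with $\Prob(f\in P)\ge\tau$ and $\Prob(g\in Q)\ge\tau$, such that $\inner{p,q}\ge M$ for all $p\in P$ and $q\in Q$.
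\end{lemma}

\begin{proof}
Say that $q$ \emph{crosses} a simplex $\Delta$ if $\inner{\cdot,q}-M$ is positive at one vertex of $\Delta$ and negative at another. The sets $\{q:q\text{ crosses }\Delta\}$ have VC dimension bounded in terms of $r$. By the $\epsilon$-net theorem \cite{HW} there is a set $\mathcal N$, of size bounded in terms of $r$ and $\alpha$, such that a simplex crossed by no member of $\mathcal N$ is crossed by $g$ with probability at most $\alpha/2$.

Take a cube that contains the support of $f$, and cut it into closed polytopes by the hyperplanes $\inner{\cdot,q}=M$, for $q\in\mathcal N\setminus\{0\}$. By Carath\'eodory's theorem each polytope is covered by simplices spanned by its vertices. So the cube is covered by at most $n_0=n_0(r,\alpha)$ simplices, none of which is crossed by a member of $\mathcal N$. Assign each value of $f$ to one simplex that contains it.

Let $Q_\Delta\in\Poly$ be the set of $q$ with $\inner{p,q}\ge M$ at every vertex $p$ of $\Delta$. If $f$ is assigned to $\Delta$ and $\inner{f,g}>M$, then $g$ crosses $\Delta$ or lies in $Q_\Delta$. By independence,
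\[
\alpha\le\frac\alpha2+\sum_\Delta\Prob(f\in\Delta)\,\Prob(g\in Q_\Delta) .
\]
Thus some pair $(\Delta,Q_\Delta)$ works with $\tau=\alpha/(2n_0)$.
\end{proof}

We can now analyze one edge with no boundedness assumption. For a function $f$ from a product space to $\reals^r$, let $\Lambda_D(f)$ be the set of coordinates that are $D$-influential for $f^{-1}(P)$ for at least one $P\in\Poly$.

\begin{lemma}\label{lem:edge}
For every $r$ and $\delta\in(0,1)$ there is $D$ such that all $f:(X^d)^L\to\reals^r$ and $g:Z^L\to\reals^r$ with $\Lambda_D(f)\cap\Lambda_D(g)=\emptyset$ satisfy $\ell(f,g)\ge k_d/(k_d+r)-\delta$.
\end{lemma}

\begin{proof}
We may assume that $\ell(f,g)\le1$. Set
\[
\alpha=\frac\delta{r+3},\qquad\tau=\tau(r,\alpha^2/2),\qquad M=2+\frac8{\tau^2} .
\]
We will apply Lemma~\ref{lem:transfer} twice, with parameters that depend only on $r$ and $\delta$. Let $D$ be the larger of the two resulting constants.

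\emph{Step 1: the products are bounded for most independent pairs.} We first note that for measurable sets $\tilde S,\tilde T$,
\begin{equation}\label{eqn:rev}
\Prob_+(\xi\in\tilde S,\ \zeta\in\tilde T)\ge\Prob(\xi\in\tilde S)^2\,\Prob(\zeta\in\tilde T)^2 .
\end{equation}
Indeed, reverse hypercontractivity \cite{Borell} states that $\E F(\xi)G(\xi^\circ)\ge(\E\sqrt F)^2(\E\sqrt G)^2$ for $F,G\ge0$, when $\xi,\xi^\circ$ are standard Gaussian vectors with cross-covariance $I/2$. Since $\|K_+\|\le1/2$, we can generate $\Prob_+$ by
\[
\xi^\circ=2K_+\zeta+(I-4K_+K_+^T)^{1/2}w,\qquad \xi=\tfrac12\xi^\circ+\tfrac{\sqrt3}2w',
\]
with fresh standard Gaussians $w,w'$. Take $F=\mathbf 1_{\tilde S}$ and $G=\Prob(\zeta\in\tilde T\mid\xi^\circ)$. Then (\ref{eqn:rev}) follows from $\sqrt G\ge G$.

We claim that for \emph{independent} $x$ and $z$, drawn from the marginals,
\begin{equation}\label{eqn:tight}
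\Prob\big(|\inner{f(x),g(z)}|>M\big)\le\alpha^2 .
\end{equation}
Otherwise, apply Lemma~\ref{lem:rect} to $(f,g)$ or to $(f,-g)$. We get sets $S=f^{-1}(P)$ and $T=g^{-1}(Q)$ with $P,Q\in\Poly$, each of measure at least $\tau$, such that $|\inner{f,g}|\ge M$ on $S\times T$. Apply Lemma~\ref{lem:transfer} to $(S,S^c)$ and $(T,T^c)$ with error $\tau^4/32$. The Gaussian counterparts of $S$ and $T$ have measure at least $\tau-\tau^4/16\ge\tau/2$. By (\ref{eqn:rev}), $\mu_+^L(S\times T)\ge\tau^4/16-\tau^4/32=\tau^4/32$. Hence $\ell(f,g)\ge\tau^4(M-1)^2/64>1$, a contradiction.

\emph{Step 2: a bounded factorization.} Call $x$ \emph{typical} if $\Prob_z(|\inner{f(x),g(z)}|>M)\le\alpha$. By (\ref{eqn:tight}), $x$ is typical with probability at least $1-\alpha$. Let $r'\le r$ be the dimension of the span of the vectors $f(x)$ with $x$ typical. Among these vectors choose $y_1,\dots,y_{r'}$ that span a parallelepiped of maximal volume. By Cramer's rule, $f(x)$ lies in
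\[
P_0=\Big\{\sum_ia_iy_i:\ a\in[-1,1]^{r'}\Big\}
\]
for every typical $x$. Let $Q_0=\{q:|\inner{y_i,q}|\le M\text{ for all }i\}$. Then $\Prob(f\notin P_0)\le\alpha$, and by a union bound $\Prob(g\notin Q_0)\le r\alpha$. These two bounds involve only the marginals, so they also hold under $\mu_b^L$. When $f\in P_0$ and $g\in Q_0$ we have $\inner{f,g}=\inner{a,a'}$, where $a\in[-1,1]^{r'}$ is the coefficient vector of $f$, and $a'=(\inner{y_i,g})_i\in[-M,M]^{r'}$.

\emph{Step 3: rounding.} Partition each of these two cubes into boxes, and round $a$ and $a'$ to fixed points of their boxes. Make the boxes small enough that rounding changes $(\inner{a,a'}\pm1)^2$ by at most $\alpha$. Fewer than $N$ boxes per cube suffice, where $N$ depends only on $r,\alpha,M$. Define $\hat f(x)$ to be the rounded $a$ if $f(x)\in P_0$, and $0$ otherwise. Define $\hat g(z)$ to be the rounded $a'$ if $g(z)\in Q_0$, and $0$ otherwise. When $f\notin P_0$ or $g\notin Q_0$, the new squared error equals $1$. Therefore
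\[
\ell(\hat f,\hat g)\le\ell(f,g)+(r+2)\alpha .
\]

The functions $\hat f$ and $\hat g$ are constant on the parts of two partitions with $N$ parts each, some possibly empty. Every part is the preimage, under $f$ or $g$, of a member of $\Poly$ or of the complement of one. So Lemma~\ref{lem:transfer} applies, and we use it with error $\alpha/(N^2(rM+1)^2)$. Give each Gaussian part the vector of the corresponding original part. All squared errors are at most $(rM+1)^2$, so the Gaussian loss of the resulting functions is at most $\ell(\hat f,\hat g)+\alpha\le\ell(f,g)+\delta$. By Lemma~\ref{lem:key} it is at least $k_d/(k_d+r)$.
\end{proof}

The polyhedra used in this proof depend on both endpoints of the edge. This is why $\Lambda_D$ ranges over all of $\Poly$. It is nevertheless a short list.

\begin{lemma}\label{lem:list}
There is $N_1(r,D)$ such that $|\Lambda_D(f)|\le N_1(r,D)$ for every function $f$ from a finite product probability space to $\reals^r$.
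\end{lemma}

\begin{proof}
The sets $f^{-1}(P)$, $P\in\Poly$, have VC dimension bounded in terms of $r$. By Dudley's covering bound \cite{Dudley}, some $N_0(r,D)$ of their indicators form an $L^2$ net of radius $1/(2\sqrt D)$ for all of them. The map $F\mapsto\Inf_i^{\le D}(F)^{1/2}$ is a seminorm bounded by $\|F\|_2$. So each $i\in\Lambda_D(f)$ has $\Inf_i^{\le D}(F)\ge1/(4D)$ for some $F$ in the net. Each $F$ has at most $4D^2$ such coordinates, and we can take $N_1=4D^2N_0$.
\end{proof}

We now prove the two parts of Theorem~\ref{thm:main}.

For the first part, let $\sigma$ be an optimal labeling, and put $\bA_{(u,x),(v,z)}=h(x_{\sigma(u)},z_{\sigma(v)})$. This matrix is obtained from $h$ by repeating rows and columns, so it is a sign matrix of rank at most $k$. Suppose that $e=(u,v)$ is satisfied, and let $i=\sigma(v)$. Then $x_{\sigma(u)}$ belongs to the block $x_i^e$, and $(x_i^e,z_i)\in\Gamma_b$ implies $h(x_{\sigma(u)},z_i)=b$. So $\bA$ is exact on all the entries of $e$. On any other observed entry its squared error is at most $4$.

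For the second part, write $\epsilon^\star=k_d/(k_d+r)$. We may assume $\delta<\epsilon^\star$. Let $D$ be given by Lemma~\ref{lem:edge} for $\delta/2$, let $N_1=N_1(r,dD)$, and set $\eta=\delta/(4N_1^2)$. Suppose that a matrix $A$ of rank at most $r$ has $R(A)<\epsilon^\star-\delta$. Call an edge \emph{good} if $\ell(f_u,g_v)<\epsilon^\star-\delta/2$. At least a $\delta/2$ fraction of the edges are good, since otherwise $R(A)\ge(1-\delta/2)(\epsilon^\star-\delta/2)\ge\epsilon^\star-\delta$.

Consider a good edge $e=(u,v)$. By Lemma~\ref{lem:edge} there are $i\in\Lambda_D(g_v)\subseteq\Lambda_{dD}(g_v)$ and $P\in\Poly$ such that block $i$ is $D$-influential for the indicator $F$ of $f_u^{-1}(P)$. The component of $F$ on a set of blocks $I$ is the sum of its components on the sets $I'\subseteq[dL]$ with $\pi_e(I')=I$. Hence, viewing $F$ as a function on $X^{dL}$,
\[
\sum_{a\in\pi_e^{-1}(i)}\Inf_a^{\le dD}(F)\ge\frac1D .
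\]
So some $a\in\pi_e^{-1}(i)$ lies in $\Lambda_{dD}(f_u)$. This list is computed on $X^{dL}$, and does not depend on $e$.

Label each vertex independently by a uniform element of its list $\Lambda_{dD}$, or arbitrarily if the list is empty. By Lemma~\ref{lem:list}, each good edge is satisfied with probability at least $1/N_1^2$. Thus $\val(\G)\ge\delta/(2N_1^2)>\eta$, which proves the second part. \qed

\subsection{The form of the games}\label{app:games}

Results (G1)--(G3) are sometimes stated for more general games. We recall the routine conversions, each of which preserves value $1$ and changes other values by an arbitrarily small amount.

Weights can be rounded and replaced by polynomially many parallel edges. Suppose next that the maps are only at most $d$-to-$1$, with $L_0$ left labels. Enlarge the alphabets to $[dL]$ and $[L]$ for a large constant $L$, and replace each map by all of its exactly $d$-to-$1$ extensions, sharing its weight equally. A new left label is mapped to any given right label by at most a $d/(dL-L_0)$ fraction of the extensions. So the value does not decrease, and it increases by at most this amount.

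To remove parallel edges, take a large prime $q$ that exceeds every multiplicity. Number the edges between each pair $u,v$ by distinct elements of $\mathbb F_q$. Replace each vertex by copies indexed by $\mathbb F_q^3$. Join $(u,\alpha)$ to $(v,\beta)$ by the edge numbered $\inner{\alpha,\beta}$, if there is one. By orthogonality of characters, for all $S,T\subseteq\mathbb F_q^3$ and $c\in\mathbb F_q$, the number of pairs in $S\times T$ with inner product $c$ is within $q^{3/2}\sqrt{|S||T|}$ of $|S||T|/q$. So each old edge $e$ yields $q^5\pm q^{9/2}$ new edges.

Given a labeling of the copies, apply the same estimate to the copies of $u$ labeled in $\pi_e^{-1}(i)$ and the copies of $v$ labeled $i$, and sum over $i$. By Cauchy--Schwarz, the number of satisfied new edges is $p_eq^5\pm q^{9/2}$, where $p_e$ is the probability that the labels of independent random copies of $u$ and $v$ satisfy $e$. The value therefore changes by $O(q^{-1/2})$.

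\end{document}
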